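# The Sample Complexity of Fair Best Arm Identification with Low-Rank Subpopulation Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best arm identification with fairness constraints on subpopulations (BAICS) asks which of $K$ arms is best on average among those that harm none of $L$ subpopulations. If the $KL$ means are unrelated and all gaps are at least $\varepsilon$, this can take order $KL/\varepsilon^2$ samples. We determine the complexity when the matrix of bounded means has rank at most $r\ge2$, with no assumption on incoherence, spikiness or conditioning. It is

$$\frac1{\varepsilon^2}\Big[(K+L)\ln\frac1\delta+\min\big\{KL,\ r(K+L)+r^{3/2}\sqrt{KL}\big\}\Big],$$

up to constants in the first term and logarithmic factors in the second. Matching bounds hold for every profile of unequal gaps as well. The upper bound is attained by one polynomial-time algorithm that knows neither the rank nor the gaps. It tolerates approximate low rank, and its error probability is at most $\delta$ whatever the rank. The lower bound holds for all adaptive algorithms and can exceed the number of parameters by a factor of order $\sqrt r$, up to logarithms.

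## 1. Introduction

An experimenter who must deploy a single policy often wants the best one that is acceptable for every group of users. Wu, Zheng and Zhu (2023) formalized this as the BAICS problem. Following Garivier and Kaufmann (2016), they found a characteristic time $T^*(\mu)$ such that the optimal number of samples is $(1+o(1))T^*(\mu)\ln(1/\delta)$ as the risk $\delta$ tends to zero.

The characteristic time measures the cost of checking an answer. One checks $L$ constraints for the selected arm and one reason for rejecting each other arm, so $T^*$ grows like $K+L$. At a fixed risk there is also the cost of finding out which subpopulation each unfair arm harms. Without structure, this cost grows like $KL$ and dominates in large experiments.

A natural remedy is to share information through a factor model, in which the arm-by-subpopulation matrix has low rank. The usual guarantees for such models assume incoherence or a similar condition, which says that no subpopulation is very unlike the others. A fairness requirement exists because some subpopulation may be exactly that. Without such a condition, even a matrix of rank two cannot be estimated entry by entry from fewer than order $KL$ samples. We show that BAICS can nevertheless be solved at a cost nearly linear in $K+L$, and we find the optimal dependence on the rank.

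The contributions are as follows.

- We prove a lower bound for all adaptive algorithms, including those that know the rank and a lower bound on the gaps (Theorem 1). It contains the term $r^{3/2}\sqrt{KL}$. For $K=L$, low rank therefore stops giving a polynomial saving at $r\approx K^{2/3}$, although the model then has only about $K^{5/3}$ parameters.
- We give an algorithm whose expected cost is at most a universal constant times $T^*(\mu)\ln(1/\delta)$, plus a search cost that does not depend on $\delta$ (Theorem 2). Low rank affects only its speed. Its fairness guarantee does not rely on the factor model.
- The two bounds match for all $K$, $L$, $r\ge2$, all $\delta\le1/10$ and all gap profiles bounded by $1/10$, up to logarithmic factors in the search cost (Corollary 1).

The closest work on BAICS is Wu et al. (2023) and its extension by Zhu, Wu and Zheng (2026). Both give asymptotic guarantees for unstructured means. Related unstructured problems are studied by Katz-Samuels and Scott (2019), Russac et al. (2021), and Mukherjee and Moharir (2026). Simchowitz et al. (2017) showed that characteristic times can miss the cost of search.

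For low-rank matrices, entrywise guarantees have been obtained with known anchor rows and columns (Shah et al. 2020), with incoherence (Sam et al. 2023), and with bounded spikiness and condition number (Stojanovic et al. 2024). Krishnamurthy and Singh (2013) give completion algorithms under one-sided incoherence, with upper bounds that also contain a factor $r^{3/2}$. For the related task of learning a policy in a low-rank contextual bandit, Jedra et al. (2024) obtain a cost nearly linear in $K+L$ under bounded incoherence and condition number. They compare it with a lower bound of order $r(K+L)/\varepsilon^2$ due essentially to Lee et al. (2023), whose own upper bound for general low-rank matrices scales as $(K+L)/\varepsilon^{2+r}$.

Several of our tools are borrowed:

- cross approximation with a truncated pseudoinverse (Goreinov et al. 1997, Chiu and Demanet 2013);
- the leave-one-out bound on leverage scores (Cohen et al. 2015);
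- successive halving (Karnin et al. 2013) and the separation of search from verification (Karnin 2016);
- Gaussian interpolation (Vershynin 2018), which we apply to a planted model resembling Gaussian database alignment (Dai et al. 2019).

## 2. Setting and Formulation

There are $K\ge2$ arms, $L\ge2$ subpopulations, and a known probability vector $q$ on $[L]$. An instance is a matrix $\mu\in[-1,1]^{K\times L}$. At each step the algorithm chooses a cell $(k,l)$ and observes an independent draw from $\mathcal N(\mu_{k,l},1)$.

The quality of arm $k$ is $\mu_k=\sum_lq_l\mu_{k,l}$, and its worst mean is $\omega_k=\min_l\mu_{k,l}$. The arm is *feasible* if $\omega_k\ge0$. Let $k^*$ be the feasible arm of highest quality, with $k^*=0$ if there is none. Let $\mathcal S$ be the set of instances in which either $k^*=0$, or $k^*$ is unique and $\omega_{k^*}>0$. An algorithm is *$\delta$-PAC* on a class if, on every instance of the class, its stopping time $\tau_\delta$ is almost surely finite and it outputs $k^*$ with probability at least $1-\delta$.

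We define the gaps as follows. If $k^*=0$, put $g_k=-\omega_k$. Otherwise put

$$g_{k^*}=\omega_{k^*},\qquad g_k=\max\{-\omega_k,\ \mu_{k^*}-\mu_k\}\quad(k\ne k^*).$$

On $\mathcal S$ all gaps lie in $(0,2]$. We sort them as $g_{(1)}\le\dots\le g_{(K)}$. The cost of checking the answer is measured by

$$H(\mu)=\sum_{k\ne k^*}g_k^{-2}+\mathbf 1\{k^*\ne0\}\sum_{l}\mu_{k^*,l}^{-2}.$$

Wu et al. (2023) define $T^*(\mu)^{-1}=\sup_w\inf_\lambda\frac12\sum_{k,l}w_{k,l}(\mu_{k,l}-\lambda_{k,l})^2$. Here $w$ is a distribution on cells and $\lambda$ ranges over real matrices with a different answer. The answer changes if we raise a row $k\ne k^*$ by slightly more than $g_k$, or lower one entry of row $k^*$ to slightly below zero. Restricting the infimum to these alternatives, perturbed slightly to break ties, and maximizing over $w$ gives

$$2H(\mu)\le T^*(\mu).\tag{1}$$

The cost of search will be measured by

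$$\Psi_r(N)=\min\big\{NL,\ r(N+L)+r^{3/2}\sqrt{NL}\big\},\qquad \Gamma_r(\mu)=\max_{N\in[K]}\frac{\Psi_r(N)}{g_{(N)}^2}.$$

The function $\Psi$ is nondecreasing in $r$ and $N$, and for $t\ge1$,

$$\Psi_r(N)\ge\max\{N,L\},\qquad\Psi_r(tN)\le t\,\Psi_r(N),\qquad\Psi_{tr}(N)\le t^{3/2}\Psi_r(N).\tag{2}$$

We write $\Lambda=\ln(KL)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Norms are Euclidean for vectors and operator norms for matrices.

## 3. Lower Bounds on the Sample Complexity

### 3.1. The lower bound for a given rank

For $0<\gamma_1\le\dots\le\gamma_K\le1/10$, let $\mathcal M(r,\gamma)$ be the set of $\mu\in\mathcal S$ that have rank at most $r$ and satisfy $g_{(i)}\ge\gamma_i$ for all $i$.

**Theorem 1.** *Let $r\ge2$ and $\delta\le1/10$. Every algorithm that is $\delta$-PAC on $\mathcal M(r,\gamma)$ satisfies*

$$\sup_{\mu\in\mathcal M(r,\gamma)}\mathbb E_\mu[\tau_\delta]\ \ge\ c\Big(\sum_{i=1}^K\frac1{\gamma_i^2}+\frac L{\gamma_1^2}\Big)\ln\frac1\delta+\frac c{\Lambda^2}\max_{N\in[K]}\frac{\Psi_r(N)}{\gamma_N^2}.$$

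### 3.2. What low rank does not provide

Two examples explain the difficulty before we turn to the proof.

**Example 1.** Let row 1 be constant at $2\varepsilon$ and all other rows be constant at $\varepsilon$. This matrix has rank one. Changing any one entry outside row 1 to $-\varepsilon$ gives a matrix of rank two with a different feasible set. By inequality (3) below, an algorithm that finds the feasible set of every matrix of rank at most two needs order $KL/\varepsilon^2$ samples here. Theorem 2 solves BAICS on the same instance with about $(K+L)/\varepsilon^2$ samples. An optimal algorithm can therefore neither complete the matrix nor find the feasible set first.

**Example 2.** Give each subpopulation a random vector $v_l\in\mathbb R^d$, and let each arm copy the vector of one hidden subpopulation. Let the mean of a cell decrease with the inner product of the two vectors, so that each arm harms only the subpopulation it copies.

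Finding that subpopulation means detecting a correlation between a row and a column. Heuristically, $n$ samples of a row or column reveal each of its $d$ coordinates with signal-to-noise ratio $n\varepsilon^2/d^2$. With $n_1$ samples per row and $n_2$ per column, detection needs $d\cdot n_1n_2\varepsilon^4/d^4\gtrsim1$. This forces $Kn_1+Ln_2\gtrsim d^{3/2}\sqrt{KL}/\varepsilon^2$.

The heuristic ignores algorithms that measure a few coordinates very precisely and use them as a fingerprint. The proof defeats them by adding a second, independent low-rank component.

### 3.3. Proof of Theorem 1

It suffices to prove each term separately.

**Step 1: the term in $\ln(1/\delta)$.** Let $n_{k,l}$ be the number of samples of cell $(k,l)$. By Lemma 1 of Kaufmann et al. (2016), if the algorithm is $\delta$-PAC on two instances $\mu,\lambda$ with different answers, then

$$\sum_{k,l}\mathbb E_\mu[n_{k,l}]\frac{(\mu_{k,l}-\lambda_{k,l})^2}2\ge\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\delta}\ge\frac12\ln\frac1\delta.\tag{3}$$

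First let row $k$ of $\mu$ be constant at $-\gamma_k$, and obtain $\lambda$ by changing the sign of one row. Summing (3) over rows gives the term in $\sum_i\gamma_i^{-2}$.

Next let row 1 be constant at $\gamma_1$ and the other rows at $-1$. Obtain $\lambda$ by changing the sign of one entry of row 1. Summing (3) over entries gives the term in $L\gamma_1^{-2}$. All these matrices lie in $\mathcal M(r,\gamma)$.

**Step 2: reduction to one row and one column.** Fix $N\in[K]$ and put $\varepsilon=\gamma_N$. Let $T$ be 100 times the supremum in the theorem, which we may assume finite. We must show that $\varepsilon^2T\ge c\Psi_r(N)/\Lambda^2$.

We use random instances of the following form, with $p\le N$ and $p'\le L$. Rows beyond $p$ are constant at $-1$. Each row $k\le p$ has a planted column $\pi(k)$, and these are independent and uniform on $[p']$. Call this prior $Q$. For each $k\le p$ there is a second prior $Q_k$, in which row $k$ has no planted column and the other rows are generated as before. We require:

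- under $Q$, with probability at least $0.99$, the instance is in $\mathcal M(r,\gamma)$ and $k^*=0$;
- under $Q_k$, with probability at least $0.99$, the instance is in $\mathcal M(r,\gamma)$ and $k^*=k$.

Cut the algorithm off just before its number of samples would exceed $T$. Choose a row $k\le p$ whose expected number of samples under $Q$ is at most $T/p$. Also cut the run off just before its number of samples in row $k$ would exceed $n_1=100T/p$. Let $\mathcal E$ be the event that this truncated run outputs 0. By Markov's inequality and the PAC property,

$$Q(\mathcal E)\ge0.87,\qquad Q_k(\mathcal E)\le0.11.$$

For $l\in[p']$ define

$$D_l=\{(k',l'):\ k'\in[p]\setminus\{k\},\ \text{and } l'=l\text{ or }\pi(k')=l\}.$$

Impose two further caps on the truncated run: $n_2=200T/p'$ samples in $D_l$, and $n_3=100n_1/p'$ samples in cell $(k,l)$. Let $\mathcal F_l$ be the event that the run outputs 0 or is cut off by one of these two caps. Then $\mathcal E\subseteq\mathcal F_l$.

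Every cell lies in at most two of the sets $D_l$. Hence, on any truncated run, each new cap is exceeded for at most $p'/100$ values of $l$. The average of $Q_k(\mathcal F_l)$ over $l$ is therefore at most $0.13$. Put $Q_{k,l}=Q(\cdot\mid\pi(k)=l)$. The average of $Q_{k,l}(\mathcal F_l)$ is at least $0.87$. So for some $l$,

$$Q_{k,l}(\mathcal F_l)-Q_k(\mathcal F_l)\ge\tfrac12.\tag{4}$$

The planted columns of the other rows have the same law under both priors. Given them, the capped run is a fixed sampling procedure. We condition on them when bounding the left side of (4).

**Step 3: the term $r(N+L)$.** In rows $k\le p$, let the planted entries be $-\varepsilon$ and all other entries be $\varepsilon$. The rank is at most $1+\min\{p,p'\}$. The priors in (4) differ in one cell, which is sampled at most $n_3$ times. By Pinsker's inequality the left side of (4) is at most $\varepsilon\sqrt{n_3}$, so $\varepsilon^2T\ge cpp'$.

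Taking $(p,p')=(N,\min\{r-1,L\})$ and $(p,p')=(\min\{r-1,N\},L)$ gives

$$\varepsilon^2T\ge c\min\{NL,\ r(N+L)\}.\tag{5}$$

If $N>rL$, then $r^{3/2}\sqrt{NL}\le rN$. If $r\le C_0\Lambda$, then $r^{3/2}\sqrt{NL}\le\sqrt{C_0\Lambda}\,r(N+L)$. In both cases (5) finishes the proof. From now on assume $N\le rL$ and $r>C_0\Lambda$, for a large universal constant $C_0$.

**Step 4: the Gaussian construction.** Let $p=N$, $p'=L$ and $d=\lfloor(r-1)/2\rfloor$. Let $v_j,z_j$ ($j\in[L]$), $w_i$ ($i\in[N]$) and $u'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $Z$ be the largest of all the quantities

$$|\langle v_i,v_j\rangle-d\mathbf 1_{i=j}|,\qquad|\langle z_i,z_j\rangle-d\mathbf 1_{i=j}|,\qquad|\langle w_i,z_j\rangle|,\qquad|\langle u',v_j\rangle|.$$

By Bernstein's inequality, each exceeds $x$ with probability at most $2\exp(-c\min\{x^2/d,x\})$. Since $d\ge\Lambda$, a union bound gives $\mathbb EZ\le C_1\sqrt{d\Lambda}$ for some universal $C_1\ge1$. Put $\kappa=100C_1\sqrt{d\Lambda}$, and choose $C_0$ so large that $\kappa\le d/8$. For $i\le N$ define

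$$\mu_{i,j}=3\varepsilon-\alpha\langle u_i,v_j\rangle-\alpha'\langle w_i,z_j\rangle,\qquad\alpha=\frac{8\varepsilon}d,\quad\alpha'=\frac\varepsilon\kappa.$$

Under $Q$ we set $u_i=v_{\pi(i)}$ for all $i$. Under $Q_k$ we replace $u_k$ by $u'$.

The rank is at most $2d+1\le r$. With probability at least $0.99$ we have $Z\le\kappa$. In that case the planted entries lie in $[-7\varepsilon,-3\varepsilon]$, and the other entries of the first $N$ rows lie in $[\varepsilon,5\varepsilon]$. The requirements of Step 2 therefore hold.

Fix $k,l$ as in (4), and write $\mathcal F=\mathcal F_l$, $u=u_k$, $v=v_l$ and $w=w_k$. We first replace the mean of cell $(k,l)$ by $3\varepsilon$. Changing this mean by $x$ changes the probability of $\mathcal F$ by at most $|x|\sqrt{n_3}/2$, and $\mathbb E|x|\le9\varepsilon$ under either prior. The replacement thus changes the left side of (4) by at most $9\varepsilon\sqrt{n_3}$. Call the resulting matrix $\nu$.

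The vectors $u$ and $w$ now enter only the cells $(k,i)$ with $i\ne l$, which we index by $i$. The vector $v$ enters only the cells $e\in D_l$. The gradients are

$$\nabla_u\nu_i=-\alpha v_i,\qquad\nabla_w\nu_i=-\alpha'z_i,\qquad\nabla_v\nu_e=-\alpha a_e.$$

If $e$ is a planted cell, then $a_e=2v$, and we put $b_e=0$. Otherwise $a_e=v_j$ for some $j\ne l$, and we put $b_e=z_j$. In both cases

$$G_{i,e}:=\langle v_i,a_e\rangle-\langle z_i,b_e\rangle\quad\text{satisfies}\quad|G_{i,e}|\le2Z,\qquad\text{and}\qquad|\langle b_e,w\rangle|\le Z.\tag{6}$$

When $i=j$, the two terms of size $d$ in $G_{i,e}$ cancel. This cancellation is the purpose of the second component.

**Step 5: interpolation.** Let $\varphi(\nu)$ be the probability of $\mathcal F$ when the means are $\nu$. For a cell $e$, let $S_e$ be the sum of the noises observed there and $n_e$ its number of samples. The likelihood ratio formula gives

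$$\varphi(\nu+h)=\mathbb E_\nu\Big[\mathbf 1_{\mathcal F}\exp\sum_e\big(h_eS_e-\tfrac12h_e^2n_e\big)\Big].$$

The run has bounded length, so $\varphi$ is smooth and its derivatives of each order are bounded. For distinct cells $i,e$,

$$\partial_e\varphi=\mathbb E_\nu[\mathbf 1_{\mathcal F}S_e],\qquad\partial_i\partial_e\varphi=\mathbb E_\nu[\mathbf 1_{\mathcal F}S_iS_e].$$

Let $\Phi(t)=\mathbb E\varphi(\nu)$ when $u=tv+\sqrt{1-t^2}\,u'$. The values $t=0$ and $t=1$ correspond to $Q_k$ and $Q_{k,l}$.

We use the Gaussian interpolation formula (Vershynin 2018, Section 7.2). If $X_t$ is a centered Gaussian vector with covariance $\Sigma_t$ affine in $t$, and $f$ is smooth with polynomially bounded derivatives, then $\frac{d}{dt}\mathbb Ef(X_t)=\frac12\sum_{i,j}(\Sigma_t')_{ij}\,\mathbb E\partial_i\partial_jf(X_t)$. Here only the cross-covariance $tI$ of $u$ and $v$ varies, and no cell depends on both vectors. Hence

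$$\Phi'(t)=\alpha^2\,\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_{i\ne l}\sum_{e\in D_l}\langle v_i,a_e\rangle S_iS_e\Big].$$

Gaussian integration by parts in $w$, applied to $\partial_e\varphi(\nu)$, gives

$$\mathbb E\big[\mathbf 1_{\mathcal F}\langle b_e,w\rangle S_e\big]=-\alpha'\,\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_{i\ne l}\langle z_i,b_e\rangle S_iS_e\Big].$$

Combining the last two displays,

$$\Phi'(t)=\alpha^2\,\mathbb E\Big[\mathbf 1_{\mathcal F}\Big(U-\frac{U'}{\alpha'}\Big)\Big],\qquad U=\sum_{i,e}G_{i,e}S_iS_e,\quad U'=\sum_e\langle b_e,w\rangle S_e.\tag{7}$$

Now condition on all the Gaussian vectors. Let $S_i(j)$ and $S_e(j)$ be the noise sums after $j$ steps. The variable $U'$ is the final value of a martingale, and (6) gives $\mathbb EU'^2\le Z^2n_2$.

The variable $U$ is also the final value of a martingale, because the two groups of cells are disjoint. Sampling cell $i$ adds the new noise times $\sum_eG_{i,e}S_e$, and sampling cell $e$ adds the new noise times $\sum_iG_{i,e}S_i$. Therefore

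$$\mathbb EU^2\le n_1\,\mathbb E\max_{i,j}\Big(\sum_eG_{i,e}S_e(j)\Big)^2+n_2\,\mathbb E\max_{e,j}\Big(\sum_iG_{i,e}S_i(j)\Big)^2.$$

For fixed $i$, the process $\sum_eG_{i,e}S_e(j)$ is a martingale with conditionally Gaussian increments and total conditional variance at most $4Z^2n_2$. By the maximal inequality for its exponential martingale, its absolute value ever exceeds $x$ with probability at most $2\exp(-x^2/(8Z^2n_2))$. A union bound over $i$ and integration bound the first expectation by $CZ^2n_2\Lambda$. The second is at most $CZ^2n_1\Lambda$ in the same way. Thus $\mathbb EU^2\le CZ^2n_1n_2\Lambda$.

Inserting these bounds into (7) and averaging over the Gaussian vectors gives

$$|\Phi'(t)|\le C\alpha^2\sqrt{d\Lambda}\Big(\sqrt{n_1n_2\Lambda}+\frac{\sqrt{n_2}}{\alpha'}\Big)\le C\Lambda\Big(\frac{\varepsilon^2\sqrt{n_1n_2}}{d^{3/2}}+\frac{\varepsilon\sqrt{n_2}}d\Big).$$

With (4) and the values of $n_1,n_2,n_3$, we obtain

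$$c\le\sqrt{\frac{\varepsilon^2T}{NL}}+\frac{\Lambda\,\varepsilon^2T}{d^{3/2}\sqrt{NL}}+\frac\Lambda d\sqrt{\frac{\varepsilon^2T}L}.$$

Hence $\varepsilon^2T\ge c\Lambda^{-2}\min\{NL,\ d^{3/2}\sqrt{NL},\ d^2L\}$. Since $N\le rL\le4dL$, the third entry is at least half the second. So $\varepsilon^2T\ge c\Lambda^{-2}\min\{NL,\ r^{3/2}\sqrt{NL}\}$. Together with (5), this proves the theorem. ∎

## 4. Algorithm Design and Complexity Analysis

The algorithm runs in independent stages $s=10,11,\dots$, and stage $s$ uses at most $C2^s$ samples. Each stage searches for a certificate, meaning a list of inequalities that imply an answer. It then tests one certificate on fresh data.

### 4.1. The sampling rule

In stage $s$ put $\rho=s+\Lambda$ and $n(\varepsilon)=\lceil2000\rho/\varepsilon^2\rceil$. A *quality sample* of arm $k$ is obtained by drawing $l\sim q$ and sampling $(k,l)$. It has mean $\mu_k$ and is sub-Gaussian with variance proxy 2.

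To *estimate* an entry or a quality at accuracy $\varepsilon$ is to average $n(\varepsilon)$ fresh samples of it. To *scan* a row is to estimate all its entries. We call certain events *routine*. Each routine event fails with conditional probability at most $2e^{-10\rho}$ on every instance, and we take one union bound over them at the end. The event that an estimate is within $\varepsilon$ of its target is routine.

**Predicting entries.** Suppose $\mu$ is entrywise close to a matrix $\mu^\circ$ of rank at most $d$. A list of vectors *covers* a vector $x$ if $x$ is a linear combination of the list with a coefficient vector of norm at most 1. For rows and columns, covering always refers to $\mu^\circ$.

**Lemma 1.** *If $x_0,\dots,x_m$ are i.i.d. in a space of dimension at most $d$, then $x_1,\dots,x_m$ fail to cover $x_0$ with probability at most $2d/m$.*

*Proof.* Let $X$ have rows $x_0,\dots,x_m$, let $P$ be the orthogonal projection onto its column space, and let $h=P_{00}$. From $PX=X$ we get $(1-h)x_0=\sum_{j\ge1}P_{0j}x_j$. From $P^2=P$ we get $\sum_{j\ge1}P_{0j}^2=h(1-h)$. So $x_0$ is covered when $h\le1/2$. By exchangeability $\mathbb Eh\le d/(m+1)$, and Markov's inequality finishes the proof. ∎

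Let $A$ be a set of $N$ rows, $I$ a list of $m$ rows, and $J$ a list of $2m$ columns. Form the following averages from independent fresh samples, even when a row or column is repeated:

- $\hat M$ for the block $\mu_{I,J}$, with $m\,n(\varepsilon)$ samples per entry;
- $X_k\in\mathbb R^{2m}$ for $\mu_{k,J}$, for each $k\in A$, with $n_R=\lceil\sqrt{mL/N}\rceil\,n(\varepsilon)$ samples per entry;
- $Y_l\in\mathbb R^m$ for $\mu_{I,l}$, for each $l\in[L]$, with $n_C=\lceil\sqrt{mN/L}\rceil\,n(\varepsilon)$ samples per entry.

Let $W$ be the pseudoinverse of $\hat M$ after its singular values not exceeding $3\varepsilon$ are set to zero. The *prediction* of $\mu_{k,l}$ is $X_k^\top WY_l$.

**Lemma 2.** *Suppose $\max_{k,l}|\mu_{k,l}-\mu^\circ_{k,l}|\le\varepsilon/(2m)$. On at most $3KL$ routine events, $|X_k^\top WY_l-\mu_{k,l}|\le16\varepsilon$ whenever $I$ covers row $k$ and $J$ covers column $l$.*

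*Proof.* An $a\times b$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). So the event $\|\hat M-\mu_{I,J}\|\le\varepsilon$ is routine. It implies $\|\hat M-M^\circ\|\le2\varepsilon$, where $M^\circ=\mu^\circ_{I,J}$.

By construction, $\|W\|\le1/(3\varepsilon)$ and $\|\hat MW\hat M-\hat M\|\le3\varepsilon$. Both $\hat MW$ and $W\hat M$ are orthogonal projections.

Let $a$ and $b$ be the covering coefficients, so that $\mu^\circ_{k,l}=a^\top M^\circ b$. The means $x$ of $X_k$ and $y$ of $Y_l$ satisfy $x=\hat M^\top a+e$ and $y=\hat Mb+f$, with $\|e\|,\|f\|\le3\varepsilon$. Then

$$x^\top Wy=a^\top\hat MW\hat Mb+e^\top W\hat Mb+a^\top\hat MWf+e^\top Wf.$$

The first term is within $6\varepsilon$ of $\mu_{k,l}$, and each other term is at most $3\varepsilon$ in absolute value. Hence $|x^\top Wy-\mu_{k,l}|\le15\varepsilon$. We also have $\|Wy\|\le2$ and $\|W^\top x\|\le2$.

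Write $X_k=x+\xi$ and $Y_l=y+\zeta$. The remaining error is $\xi^\top WY_l+x^\top W\zeta$. Since $\xi$, $\zeta$ and $W$ are independent, the following events are routine:

$$\|\zeta\|\le6\sqrt{\frac{m\rho}{n_C}},\qquad|\xi^\top WY_l|\le\sqrt{\frac{20\rho}{n_R}}\,\|WY_l\|,\qquad|x^\top W\zeta|\le\sqrt{\frac{20\rho}{n_C}}\,\|W^\top x\|.$$

Using $\|WY_l\|\le2+\|\zeta\|/(3\varepsilon)$, the remaining error is at most

$$2\sqrt{\frac{20\rho}{n_R}}+2\sqrt{\frac{20\rho}{n_C}}+\frac{9\rho\sqrt m}{\varepsilon\sqrt{n_Rn_C}}\le\varepsilon,$$

because $n_R,n_C\ge n(\varepsilon)$ and $n_Rn_C\ge m\,n(\varepsilon)^2$. ∎

**Finding the worst subpopulation of most arms.** Uniformly sampled columns may fail to cover the rare columns in which harm occurs. We therefore include the worst columns of a few random rows, which are likely to cover the worst column of another random row. Uncovered columns may also receive wrong predictions, so we add random columns from among those still in contention.

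The procedure $\mathrm{RowMin}(A,d,\varepsilon)$ takes $\varepsilon\le1$ and sets $N=|A|$ and $m=d\lceil24000\Lambda^2\rceil$. If $\Psi_m(N)=NL$, it scans every row of $A$ and returns the smallest estimate in each row, with its column. Otherwise it proceeds as follows.

1. Draw a list $I$ of $m$ independent uniform rows of $A$, and scan each distinct row once. Let $l^\circ(k)$ be the column with the smallest estimate in row $k$, and let $J^\circ=(l^\circ(k))_{k\in I}$. Set $V_k=[L]$ for all $k\in A$.
2. Repeat $\lceil\log_2L\rceil$ times:
   - (a) For each $k\in A$, estimate the entries in $\lceil40\rho\rceil$ independent uniform columns of $V_k$.
   - (b) Draw $m$ independent columns, each by choosing a uniform $k\in A$ and then a uniform element of $V_k$. Let $J$ consist of these and $J^\circ$.
   - (c) Compute predictions from $I$ and $J$. In each $V_k$ keep the $\lceil|V_k|/2\rceil$ columns with the smallest predictions.
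3. For each $k$, estimate the entry in the one column left in $V_k$. Return the smallest estimate $\hat\omega_k$ obtained for row $k$ in steps 2(a) and 3, with its column $\hat l(k)$.

**Proposition 1.** *RowMin uses at most $C\rho^6\Psi_d(N)/\varepsilon^2$ samples. On its routine events, $|\hat\omega_k-\mu_{k,\hat l(k)}|\le\varepsilon$ for all $k\in A$.*

*Suppose also that $\mu$ is entrywise within $\varepsilon/(2m)$ of a matrix of rank at most $d$. Then, on the routine events and outside a further event of probability at most $1/(160\Lambda)$, at least $0.9N$ rows satisfy*

$$\hat\omega_k\le\omega_k+35\varepsilon.\tag{8}$$

*Proof.* By (2), $\Psi_m(N)\le C\Lambda^3\Psi_d(N)$. All claims follow at once when every row is scanned.

Otherwise $m^3<NL$, so $m^3\le m^{3/2}\sqrt{NL}$. Step 1 uses at most $mL\,n(\varepsilon)$ samples. One iteration of step 2 uses at most

$$\big(2m^3+2mN+mL+3m^{3/2}\sqrt{NL}+41\rho N\big)\,n(\varepsilon)\le C\rho^2\Psi_m(N)/\varepsilon^2$$

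samples, and there are at most $1.5\Lambda$ iterations. This proves the cost bound. The second claim holds because $\hat\omega_k$ is a direct estimate.

For (8), imagine that the scans of all rows of $A$ are generated in advance, and condition on them. Then $l^\circ$ is a fixed function on $A$, and on routine events $\mu_{k,l^\circ(k)}\le\omega_k+2\varepsilon$. Call row $k$ *bad* if any of the following holds:

- $I$ does not cover row $k$;
- $J^\circ$ does not cover column $l^\circ(k)$;
- in some iteration, the $m$ new columns fail to cover more than a quarter of $V_k$.

By Lemma 1, the expected fraction of rows of each of the first two kinds is at most $2d/m$. For the third kind, apply Lemma 1 conditionally on the sets $V_k$ and use Markov's inequality. This gives an expected fraction of at most $8d/m$ per iteration. The expected fraction of bad rows is thus at most $15\Lambda d/m$. It follows that more than $N/10$ rows are bad with probability at most $1/(160\Lambda)$.

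Call column $l$ *low* for row $k$ if $\mu_{k,l}\le\omega_k+34\varepsilon$. If at least a quarter of $V_k$ is low, then step 2(a) picks a low column except with probability $(3/4)^{40\rho}\le e^{-10\rho}$. We count this event as routine.

Let row $k$ not be bad. If $l^\circ(k)$ is never discarded, then this low column is estimated in step 3. If it is discarded, then at least half of the current $V_k$ has a prediction no larger than that of $l^\circ(k)$. At most a quarter of $V_k$ is uncovered. By Lemma 2, at least a quarter of $V_k$ has mean at most $\mu_{k,l^\circ(k)}+32\varepsilon$ and is therefore low. So a low column was estimated in step 2(a) of that iteration. In both cases (8) holds. ∎

**Building a certificate.** In stage $s$ put $B=2^s/\rho^9$. Consider every pair $(d,\varepsilon_0)$ such that $d<2\min\{K,L\}$ is a power of two with $\Psi_d(K)\le B$, and $\varepsilon_0\in\{2^{-1},\dots,2^{-s}\}$. For each pair define

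$$\varepsilon_N=\max\big\{\varepsilon_0,\ \sqrt{\Psi_d(N)/B}\big\}\le1\qquad(N\in[K]),$$

and run the two passes below. They record *claims*. A claim asserts that some quantity is positive, and comes with a *margin* $\theta$, which is a lower confidence bound on that quantity.

*First pass.* Start with $A=[K]$. While $N=|A|\ge2$, do the following.

1. Run $\mathrm{RowMin}(A,d,\varepsilon_N)$, and estimate the qualities of the arms in $A$ at accuracy $\varepsilon_N$.
2. Flag each arm with $\hat\omega_k<-\varepsilon_N$.
3. If at least $\lceil N/4\rceil$ arms are flagged, delete that many flagged arms. Otherwise delete the $\lceil N/4\rceil$ arms of lowest estimated quality.

Scan the last arm at accuracy $\varepsilon_1$. If all its estimates exceed $\varepsilon_1$, call it $\hat k$ and record the $L$ claims $\mu_{\hat k,l}>0$, each with margin equal to its estimate minus $\varepsilon_1$. Otherwise set $\hat k=0$.

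*Second pass.* Start with $A=[K]\setminus\{\hat k\}$. While $N=|A|\ge1$, do the following.

1. Run $\mathrm{RowMin}(A,d,\varepsilon_N)$. If $\hat k\ne0$, obtain quality estimates $\hat\mu_k$ for $k\in A\cup\{\hat k\}$ at accuracy $\varepsilon_N$.
2. Put $\theta_k=\max\{-\hat\omega_k-\varepsilon_N,\ \hat\mu_{\hat k}-\hat\mu_k-2\varepsilon_N\}$, omitting the second entry if $\hat k=0$.
3. Delete the $\lceil N/4\rceil$ arms with the largest $\theta_k$. For each, record the claim $-\mu_{k,\hat l(k)}>0$ or the claim $\mu_{\hat k}-\mu_k>0$, according to which entry attains the maximum, with margin $\theta_k$.

The *certificate* consists of $\hat k$ and these at most $K+L$ claims. If all its claims are true, then $\hat k=k^*$. Its *price* is $\sum\theta^{-2}$ over its claims if all margins are positive, and $\infty$ otherwise.

### 4.2. The stopping rule

Put $\beta=\ln(1/\delta)+3\rho$. Among the certificates of stage $s$, take one of least price $P$. If there is none, or if $\beta P>2^s$, go to the next stage.

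Otherwise, for each claim, average $\lceil32\beta/\theta^2\rceil$ fresh samples of its quantity. A difference of qualities is sampled as the difference of two independent quality samples. If every average is at least half the corresponding margin, stop and output $\hat k$. If not, go to the next stage.

All these samples are unbiased and sub-Gaussian with variance proxy 4. Hence a false claim passes with probability at most $e^{-\beta}$. A claim whose quantity is at least its margin fails with probability at most $e^{-\beta}$.

### 4.3. The sample complexity result

**Theorem 2.** *The algorithm is $\delta$-PAC on $\mathcal S$ for every $\delta\in(0,1)$. There are universal constants $c_0,C>0$ with the following property. If $\mu\in\mathcal S$ is entrywise within $c_0g_{(1)}/(r\Lambda^2)$ of a matrix of rank at most $r$, where $r\ge1$, then*

$$\mathbb E_\mu[\tau_\delta]\le C\,H(\mu)\ln\frac1\delta+C\,\Gamma_r(\mu)\ln^9\frac{KL}{g_{(1)}}.$$

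*By (1), $H(\mu)$ may be replaced by $T^*(\mu)$. The number of arithmetic operations and singular value decompositions is polynomial in $K$, $L$ and the number of samples.*

*Proof.* A wrong output in stage $s$ requires a false claim to pass. This has probability at most $e^{-\beta}\le\delta e^{-3s}$, and these probabilities sum to less than $\delta$.

Every instance has rank at most $\min\{K,L\}$, and $\Psi_r(N)=NL$ for all $r\ge\min\{K,L\}$ and $N\le K$. So we may assume $r\le\min\{K,L\}$, and the bound on the expectation will also give almost sure stopping on $\mathcal S$.

*Cost of a stage.* There are at most $2\rho^2$ pairs $(d,\varepsilon_0)$. Each pass has at most $1+\log_{4/3}K\le4\Lambda$ rounds, counting the final scan. By Proposition 1 and the choice of $\varepsilon_N$, each round uses at most $C\rho^6B$ samples. The search therefore uses at most $C2^s$ samples.

The final test uses at most $64\beta P+2(K+L)\le C2^s$ samples, since $\max\{K,L\}\le B$ whenever a certificate exists. The computation consists of averaging, sorting, matrix products and singular value decompositions, all of polynomial size.

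A round involves at most $200\rho^2KL$ routine events, so a stage involves fewer than $e^{3\rho}$. They all hold with probability at least $0.99$. When they do, every margin in every certificate is at most the true value of its quantity, whether or not $d$ is a correct guess of the rank.

*A good pair.* Write $H=H(\mu)$ and $\Gamma=\Gamma_r(\mu)$. Consider a stage with

$$2^s\ge88H\ln(1/\delta)\qquad\text{and}\qquad B\ge3\cdot10^5\,\Gamma.\tag{9}$$

Let $d$ be the power of two in $[r,2r)$, and let $\varepsilon_0$ be a power of two in $[g_{(1)}/200,\ g_{(1)}/100]$. Put $\bar g_N=g_{(\lceil N/10\rceil)}$. By (2),

$$\Psi_d(N)\le30\,\Psi_r(\lceil N/10\rceil)\le30\,\Gamma\,\bar g_N^2.$$

Together with (9), this shows that the stage considers this pair and that

$$g_{(1)}/200\le\varepsilon_N\le\bar g_N/100\qquad\text{for all }N\in[K].$$

For $c_0$ small enough, the approximation hypothesis of Proposition 1 holds in every round. With probability at least $0.95$, none of the at most $8\Lambda$ exceptional events of that proposition occurs. Assume this, and assume that the routine events hold.

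In a round with $N$ active arms, call an arm *clear* if it satisfies (8) and $g_k\ge\bar g_N$. Fewer than $N/10$ arms have a gap below $\bar g_N$, so more than $0.8N$ active arms are clear.

*The first pass finds $k^*$.* If $k^*=0$, the last arm has a negative entry, whose estimate is below $\varepsilon_1$. So $\hat k=0$.

Suppose $k^*\ne0$. This arm is never flagged, so it could be deleted only in a round with fewer than $N/4$ flagged arms. In such a round, more than $0.55N$ arms are clear and unflagged. At least $\lfloor N/2\rfloor\ge\lceil N/4\rceil$ of them differ from $k^*$.

For each of these arms, (8) gives $\omega_k\ge-36\varepsilon_N>-\bar g_N$. Its gap must therefore come from its quality, so $\mu_{k^*}-\mu_k\ge\bar g_N$. Its estimated quality is then below that of $k^*$. Hence $k^*$ is not deleted.

Finally, $\varepsilon_1\le\omega_{k^*}/100$. So $\hat k=k^*$, and its $L$ claims have margins at least $\mu_{k^*,l}/2$.

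*The second pass gives a cheap certificate.* A clear arm has $\theta_k\ge g_k-36\varepsilon_N\ge\bar g_N/2$. At least $\lceil N/4\rceil$ arms are clear, so every arm deleted in that round has margin at least $\bar g_N/2$.

Number the arms $j=1,2,\dots$ in reverse order of deletion. Arm $j$ is deleted in a round with $N\ge j$, so its margin is at least $g_{(\lceil j/10\rceil)}/2$. The price of this certificate is therefore at most

$$4H+4\sum_{j=1}^Kg_{(\lceil j/10\rceil)}^{-2}\le4H+40\sum_{i=1}^Kg_{(i)}^{-2}\le44H.$$

*The stage stops.* By (2), $g_{(i)}^{-2}\le\Gamma/i$ and $Lg_{(1)}^{-2}\le\Gamma$. Hence $H\le(2+\ln K)\Gamma\le3\rho\Gamma$. The cheapest certificate thus satisfies

$$\beta P\le44H\ln(1/\delta)+396\rho^2\Gamma\le2^s$$

by (9), and it is tested. Its margins do not exceed the true values, so it fails with probability at most $(K+L)e^{-\beta}\le0.01$.

Every stage satisfying (9) therefore stops with probability at least $0.9$. Since $\Gamma\le KL/g_{(1)}^2$, condition (9) holds for all $s\ge s^*$, for some $s^*$ with

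$$2^{s^*}\le CH\ln(1/\delta)+C\,\Gamma\ln^9(KL/g_{(1)}).$$

The stages are independent, so

$$\mathbb E_\mu[\tau_\delta]\le C\sum_{s\le s^*}2^s+C\sum_{j\ge1}2^{s^*+j}10^{-j}\le C2^{s^*}.\qquad∎$$

On $\mathcal M(r,\gamma)$ we have $H(\mu)\le\sum_i\gamma_i^{-2}+L\gamma_1^{-2}$ and $\Gamma_r(\mu)\le\max_N\Psi_r(N)/\gamma_N^2$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *For $r\ge2$ and $\delta\le1/10$, the minimax expected sample complexity of BAICS on $\mathcal M(r,\gamma)$ is*

$$\Big(\sum_{i=1}^K\frac1{\gamma_i^2}+\frac L{\gamma_1^2}\Big)\ln\frac1\delta+\max_{N\in[K]}\frac{\min\{NL,\ r(N+L)+r^{3/2}\sqrt{NL}\}}{\gamma_N^2},$$

*up to universal constants in the first term and powers of $\ln(KL/\gamma_1)$ in the second. This holds whether the algorithm must be $\delta$-PAC on $\mathcal M(r,\gamma)$ only or on all of $\mathcal S$.*

**Remark 1.** The asymptotic constant of Wu et al. (2023) can be nearly retained. Their Theorem 3 gives a $\delta$-PAC algorithm with $\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\to T^*(\mu)$. Run it alongside ours, each at risk $\delta/2$. Give ours one sample in every $j\ge2$, and stop when either stops. The combined algorithm satisfies Theorem 2 with $C$ replaced by $Cj$ for $\delta\le1/10$, and its limiting ratio is at most $\frac j{j-1}T^*(\mu)$.

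## 5. Conclusion

Low rank reduces the cost of fair selection from the product $KL$ to nearly the sum $K+L$, even when neither the matrix nor the feasible set can be learned at that cost. Adapting to an unknown rank, and remaining correct when the factor model is wrong, cost at most logarithmic factors in the search term. The price of the rank is linear while $r$ is below the aspect ratio of the matrix. It then grows like $r^{3/2}$, and is always capped by the unstructured cost.

The constants and the powers of the logarithms have not been optimized, and we have not evaluated the algorithm numerically. The results assume bounded means and an experimenter who can choose which subpopulation to sample.
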